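# A single-point nondegenerate fuzzy optimality condition for martingale-free constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nghia (2012) proved a nondegenerate fuzzy multiplier rule in Asplund spaces. It needs no qualification condition, but it evaluates the cost, each constraint and the normal cone at different points. We show that the cost, the constraint set and a subsystem of continuous constraints can be merged into one Lagrangian at one point whenever the subsystem is *martingale-free*. This means that it turns no Lipschitz random motion into a nonconstant martingale, even up to a Lipschitz drift. For a continuous finite-dimensional system $\Phi(x)\le z$ with variable right-hand side, this property is also necessary for the single-point rule to hold with every lower semicontinuous cost. It is guaranteed by a modulus of continuity $\omega$ with $\int_0^1\rho\,\omega(\rho)^{-4}d\rho=\infty$. The modulus $\rho^{1/2}\log^\beta(1/\rho)$ guarantees the rule in all dimensions exactly when $\beta\le1/4$.

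**MSC:** 49J52, 49K27, 90C48, 60G44

**Keywords:** Fuzzy optimality condition; Lagrangian; Non-Lipschitz constraints; Martingale

## 1. Introduction

We consider the program

$$\begin{cases}\text{minimize }\varphi_0(x)\text{ subject to}\\ \varphi_k(x)\le0,\quad k=1,\dots,m,\\ \varphi_k(x)=0,\quad k=m+1,\dots,m+r,\\ x\in\Omega,\end{cases}\tag{1.1}$$

on an Asplund space $X$, with a local minimizer $\bar x$ of finite cost. Throughout, $\Omega$ is closed, the functions $\varphi_0,\dots,\varphi_m:X\to\mathbb R\cup\{\infty\}$ are lower semicontinuous (l.s.c.) around $\bar x$, and the remaining functions are continuous around $\bar x$.

A fuzzy Fritz John rule for such data is due to Borwein, Treiman and Zhu [1] in reflexive spaces; see [2,3] for Asplund spaces. Nghia [4, Theorem 3.1] showed that the multiplier of the cost can always be taken equal to one. For every weak* neighborhood $V^*$ of $0$ there are $\lambda_k\ge0$ and points $x_k$, $\hat x\in\Omega$ arbitrarily close to $\bar x$ with

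$$0\in\widehat\partial\varphi_0(x_0)+\sum_{k=1}^m\lambda_k\widehat\partial\varphi_k(x_k)+\sum_{k=m+1}^{m+r}\lambda_k\big(\widehat\partial\varphi_k(x_k)\cup\widehat\partial(-\varphi_k)(x_k)\big)+\widehat N(\hat x;\Omega)+V^*.\tag{1.2}$$

Related fuzzy results cover Lipschitzian cone constraints [5] and suprema of arbitrary l.s.c. families [6].

Inclusion (1.2) involves $m+r+2$ independent points, so it cannot see cancellations between the cost and the constraints. We ask when it can be strengthened to

$$0\in\widehat\partial\Big(\varphi_0+\sum_{k=1}^{m+r}\lambda_k\varphi_k+\delta_\Omega\Big)(x_0)+V^*,\tag{1.3}$$

where $\delta_\Omega$ is the indicator function and the equality multipliers have arbitrary signs. For smooth data this is an approximate KKT condition [7,8]. The usual proof by quadratic penalization leaves the remainders $|\varphi_k(y)-\varphi_k(x)|^2$. These are negligible for Lipschitz constraints, and for Hölder exponents above $1/2$, but not in general. The conditions of Mehlitz [9] and of Kruger and Mehlitz [10] do admit non-Lipschitz constraint mappings. They use coderivatives, which for such mappings may be larger than the subdifferentials of the scalarizations.

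We show that the obstruction to (1.3) is a martingale hidden in the constraints.

- Every martingale-free subsystem of continuous constraints can be merged with the cost and with $\Omega$, while the other constraints are treated as in (1.2) (Theorem 3.1). This contains Nghia's rule.
- For continuous finite-dimensional systems with variable right-hand side, being martingale-free is necessary and sufficient for (1.3) to hold with every l.s.c. cost (Theorem 3.3). As usual for l.s.c. data, $\varphi_0(x_0)$ is required to be close to $\varphi_0(\bar x)$.
- On compact subsets of $\mathbb R^n$, a generic continuous mapping is martingale-free. So is every continuous mapping that has, piecewise, moduli with $\int_0^1\rho\,\omega(\rho)^{-4}d\rho=\infty$. This condition is sharp in the scale $\rho^{1/2}\log^\beta(1/\rho)$ (Theorem 3.4 and Corollary 3.5).

Section 2 collects the tools and Section 3 states the results. Section 4 proves Theorem 3.1, and Section 5 proves the other two theorems.

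We write $\mathbb B_\varepsilon(x)$ for closed balls, $|\cdot|$ for Euclidean norms, and $u^+=\max\{u,0\}$. Every finite-dimensional subspace $F\subset X$ is given a Euclidean structure, and $x^*_F\in F$ represents the restriction of $x^*\in X^*$ to $F$.

## 2. Preliminaries

The Fréchet subdifferential $\widehat\partial\psi(x)$, at a point where $\psi$ is finite, consists of all $x^*$ with $\psi(y)\ge\psi(x)+\langle x^*,y-x\rangle+o(\|y-x\|)$. We put $\widehat N(x;\Omega)=\widehat\partial\delta_\Omega(x)$.

**Lemma 2.1** (weak fuzzy sum rule [11]). *Let $\psi_1,\dots,\psi_p$ be l.s.c. around a point $x$ of an Asplund space, and let $x^*\in\widehat\partial(\sum\psi_i)(x)$. For every $\varepsilon>0$ and every weak\* neighborhood $V^*$ of $0$ there are $x_i\in\mathbb B_\varepsilon(x)$ with $|\psi_i(x_i)-\psi_i(x)|\le\varepsilon$ and $x^*\in\sum\widehat\partial\psi_i(x_i)+V^*$.*

**Lemma 2.2.** *Let $F\subset X$ be finite-dimensional, let $y,v\in F$ and $\eta>0$, and let $\psi$ be l.s.c. around $y$ and finite there. Suppose that $y$ is a local minimizer on $F$ of $\psi-\langle v,\cdot\rangle+\eta|\cdot-y|$. Then there are $x\in X$ and $x^*\in\widehat\partial\psi(x)$ with $|x^*_F-v|\le2\eta$ and with $(x,\psi(x))$ arbitrarily close to $(y,\psi(y))$.*

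*Proof.* Let $c=-\langle v,\cdot\rangle+\eta|\cdot-y|$ on $F$ and $c=\infty$ elsewhere. Then $0\in\widehat\partial(\psi+c)(y)$, and every subgradient $u^*$ of $c$ satisfies $|u^*_F+v|\le\eta$. Apply Lemma 2.1 with $V^*=\{u^*:|u^*_F|\le\eta\}$. ∎

A *modulus* is a continuous, increasing, concave function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. A function $h$ has modulus $\omega$ on $E$ if $|h(x)-h(y)|\le\omega(\|x-y\|)$ for $x,y\in E$. McShane's formula $\inf_{y\in E}[h(y)+\omega(\|\cdot-y\|)]$ then extends $h|_E$ to the whole space with the same modulus. For $\beta\ge0$, let $\omega_\beta$ be a modulus that equals $\rho^{1/2}\log^\beta(1/\rho)$ for small $\rho$ and is affine afterwards.

A *Lipschitz process* is an adapted process $(w_t)_{0\le t\le1}$, on some filtered probability space, whose paths have a common Lipschitz constant.

**Definition 2.3.** Let $D$ be a subset of a Euclidean space and let $\Phi:D\to\mathbb R^l$ be continuous. We call $\Phi$ *martingale-free on $D$* if, for every Lipschitz process $(x_t,z_t)$ with values in a compact subset of $D\times\mathbb R^l$,

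$$\Phi(x_t)-z_t\text{ is a martingale}\quad\Longrightarrow\quad\Phi(x_t)-z_t\text{ is almost surely constant in }t.$$

A mapping on $X$ is *martingale-free around $\bar x$* if, for every finite-dimensional subspace $F$, it is martingale-free on some neighborhood of $\bar x$ in $\bar x+F$.

A mapping is martingale-free if all its components are. Every locally Lipschitz mapping is martingale-free, since a continuous martingale of finite variation is constant. Thus the property restricts only the roughness of the constraints, and allows them to be arbitrarily degenerate.

We use four facts from probability.

**(P1)** Let $K$ be a compact subset of a Euclidean space. The $L$-Lipschitz paths from $[0,1]$, or from $[0,\infty)$, into $K$ form a compact metrizable space under locally uniform convergence. Hence the set of probability laws on this space is weakly compact. For continuous $H:K\to\mathbb R^l$, the process $H(w_t)$ is a martingale under a law $P$, in the coordinate filtration, if and only if

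$$\mathbb E_P\big[G(w)\,(H(w_t)-H(w_s))\big]=0\tag{2.1}$$

for all $s<t$ and all continuous $G$ depending only on $w|_{[0,s]}$. If $H(w_t)$ is a martingale in a larger filtration, the law of $w$ still satisfies (2.1).

**(P2)** Suppose that $P$ satisfies (2.1), and fix $s\ge0$. Then almost every regular conditional law of $w_{s+\cdot}$ given $w|_{[0,s]}$ starts at $w_s$ and satisfies (2.1). Indeed, countably many test functions and times suffice in (2.1); see also [12, Section 1.2].

**(P3)** (Dambis–Dubins–Schwarz [13, Chapter V, §1].) Let $Y$ be a continuous martingale for a filtration $(\mathcal F_t)$ satisfying the usual conditions. Put $\zeta=\langle Y\rangle_\infty$ and $\tau_s=\inf\{t:\langle Y\rangle_t>s\}$. On an extension of the probability space there is a Brownian motion $B$, relative to an enlargement $(\mathcal G_s)$ of $(\mathcal F_{\tau_s})$, with $Y_{\tau_s}=Y_0+B_s$ for $s<\zeta$.

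**(P4)** (Taylor [14].) Let $\chi(u)=u^2/\log\log(e^e+1/u)$ and $\chi(0)=0$. For almost every Brownian path, the supremum of $\sum_i\chi(|B_{s_{i+1}}-B_{s_i}|)$ over all partitions of $[0,1]$ is finite. This supremum is called the $\chi$-variation.

## 3. Single-point nondegenerate optimality conditions

**Theorem 3.1.** *Let $\bar x$ be a local minimizer of (1.1). Split $\{1,\dots,m+r\}$ into disjoint sets $J$ and $I$, either of which may be empty. Suppose that $\Phi=(\varphi_k)_{k\in J}$ is continuous and martingale-free around $\bar x$.*

*Then for every $\varepsilon>0$ and every weak\* neighborhood $V^*$ of $0$ there are multipliers $\lambda_1,\dots,\lambda_m>0$, $\lambda_{m+1},\dots,\lambda_{m+r}\in\mathbb R$ and points*

$$x_k\in\mathbb B_\varepsilon(\bar x)\quad\text{with}\quad|\varphi_k(x_k)-\varphi_k(\bar x)|\le\varepsilon,\qquad k\in\{0\}\cup I,$$

*such that $x_0\in\Omega$ and*

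$$0\in\widehat\partial\Big(\varphi_0+\sum_{k\in J}\lambda_k\varphi_k+\delta_\Omega\Big)(x_0)+\sum_{k\in I}\widehat\partial(\lambda_k\varphi_k)(x_k)+V^*.\tag{3.1}$$

The choice $J=\emptyset$ is always allowed. For any $J$, applying Lemma 2.1 to the first term of (3.1) gives back (1.2). If an equality multiplier vanishes, one moves $x_k$ to a nearby point where $\widehat\partial\varphi_k\ne\emptyset$; such points are dense [11].

We say that the *single-point rule* holds at $\bar x$ if the conclusion of Theorem 3.1 holds with $I=\emptyset$. It is strictly more selective than (1.2).

**Example 3.2.** On $\mathbb R^2$, let $\varphi_1(s,t)=\sqrt[3]{t+|s|}$ and minimize $\varphi_0=s-\varphi_1$ subject to $\varphi_1\le0$. The origin is not a local minimizer, as the points $(s,s)$ with $s<0$ show. For small $a>0$ and $c=a^{-2/3}/3$ we have

$$\nabla\varphi_0(a,0)=(1-c,-c),\qquad(c-1,c)\in[-c,c]\times\{c\}=\widehat\partial\varphi_1(0,a).$$

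So (1.2) holds at the origin with zero residual. On the other hand, moving to the left along a level curve of $\varphi_1$ decreases every function $\varphi_0+\lambda\varphi_1$ at rate $1/\sqrt2$. All its subgradients therefore have norm at least $1/\sqrt2$. The single-point rule, which applies by Theorem 3.4(i) below, rejects the origin.

For constraints with a variable right-hand side, the hypothesis of Theorem 3.1 is exact.

**Theorem 3.3.** *For a continuous mapping $\Phi:\mathbb R^n\to\mathbb R^l$ the following are equivalent.*

(a) *$\Phi$ is martingale-free on $\mathbb R^n$.*

(b) *For every l.s.c. $\varphi_0:\mathbb R^n\times\mathbb R^l\to\mathbb R\cup\{\infty\}$, the single-point rule holds at every local minimizer of finite cost of the problem*

$$\text{minimize }\varphi_0(x,z)\quad\text{subject to}\quad\Phi(x)-z\le0.$$

*The equivalence remains true if any of the inequalities are replaced by equalities.*

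The next theorem describes the size of the martingale-free class.

**Theorem 3.4.** (i) *Let $h$ be a continuous real function on $D\subset\mathbb R^n$. Suppose that $D$ is a countable union of sets $E_i$, and that $h$ has on each $E_i$ a modulus $\omega$, depending on $i$, with*

$$\int_0^1\frac{\rho\,d\rho}{\omega(\rho)^4}=\infty.\tag{3.2}$$

*Then $h$ is martingale-free on $D$.*

(ii) *For compact $D\subset\mathbb R^n$, the martingale-free mappings form a dense $G_\delta$ subset of $C(D;\mathbb R^l)$.*

(iii) *For every $\beta>1/4$ there is a function on $\mathbb R^{10}$ with modulus $C\omega_\beta$, for some $C>0$, which is not martingale-free.*

Part (i) imposes nothing beyond continuity on the passage from one piece to another. By $C^1$ cell decomposition it covers all continuous semialgebraic functions, whatever their Hölder exponent.

**Corollary 3.5.** *Let $\beta\ge0$. The single-point rule holds at all local minimizers of all problems (1.1) whose constraint functions locally have a multiple of $\omega_\beta$ as a modulus if and only if $\beta\le1/4$. For $\beta>1/4$ it fails for a problem with $X=\Omega=\mathbb R^{11}$, an l.s.c. cost and one constraint.*

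*Proof.* The modulus $\omega_\beta$ satisfies (3.2) when $\beta\le1/4$, so Theorems 3.4(i) and 3.1 apply. For $\beta>1/4$ combine Theorems 3.4(iii) and 3.3. ∎

We do not prove that (3.2) is necessary for moduli outside this scale.

## 4. Proof of Theorem 3.1

The main step removes the quadratic remainder left by penalization.

**Lemma 4.1.** *Let $F$ be a Euclidean space. Let $f$ be l.s.c. around $x^0\in F$ and finite there, and let $\Phi$, with values in $\mathbb R^l$, be continuous and martingale-free near $x^0$. Suppose that $x^0$ is a local minimizer of*

$$f+\langle\lambda^0,\Phi\rangle+\kappa|\Phi-\Phi(x^0)|^2$$

*for some $\lambda^0\in\mathbb R^l$ and $\kappa>0$. Then for every $\eta>0$ there are $x$ and $\lambda$ with*

$$|x-x^0|\le\eta,\qquad|f(x)-f(x^0)|\le\eta,\qquad|\lambda-\lambda^0|\le\eta,$$

*such that $x$ is a local minimizer of $f+\langle\lambda,\Phi\rangle+\eta|\cdot-x|$.*

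*Proof.* Since $\Phi$ is continuous and $\eta$ is arbitrary, we may absorb $\langle\lambda^0,\Phi\rangle$ into $f$. Thus assume that $x^0$, $\lambda^0$, $f(0)$ and $\Phi(0)$ all vanish, and that the conclusion fails for some $\eta$.

Choose $0<T<\min\{1,\eta,\eta/(2\kappa)\}$ so small that the assumptions on $f$ and $\Phi$ hold on $\mathbb B_T(0)$ and

$$|\Phi|\le\tfrac14,\qquad f\ge-\kappa|\Phi|^2\ge-\eta\quad\text{on }\mathbb B_T(0).$$

Let $N\in\mathbb N$ and $\delta=T/N$.

*Step 1: one random step.* Let $|x|\le T-\delta$ and $f(x)\le\eta/2$. We claim that there is a finitely valued random point $y\in\mathbb B_\delta(x)$ with

$$\mathbb Ef(y)\le f(x)-\eta\delta/2,\qquad|\mathbb E\Phi(y)-\Phi(x)|\le\delta.\tag{4.1}$$

For $|q|\le\eta$, let $y_q$ minimize $f+\langle q,\Phi\rangle+\eta|\cdot-x|$ on $\mathbb B_\delta(x)$. Comparison with $x$ gives $f(y_q)\le\eta$, so $|f(y_q)|\le\eta$. If $|y_q-x|<\delta$, the triangle inequality shows that $(y_q,q)$ satisfies the conclusion of the lemma. Hence $|y_q-x|=\delta$, and

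$$f(y_q)-f(x)+\langle q,\Phi(y_q)-\Phi(x)\rangle\le-\eta\delta.$$

Let $C$ be the convex hull of the points $(f(y)-f(x),\Phi(y)-\Phi(x))$ with $y\in\mathbb B_\delta(x)$ and $f(y)<\infty$. Since the ball $|q|\le\eta$ is compact, the minimax theorem gives

$$\inf_{(a,u)\in C}(a+\eta|u|)=\sup_{|q|\le\eta}\ \inf_{(a,u)\in C}(a+\langle q,u\rangle)\le-\eta\delta.$$

Take $(a,u)\in C$ with $a+\eta|u|\le-\eta\delta/2$. If $|u|\le\delta$, this convex combination gives (4.1). Otherwise use $(\delta/|u|)(a,u)$, which belongs to $C$ because $0\in C$.

*Step 2: a discrete martingale.* Start at $(x_0,z_0)=(0,0)$ and let $i<N$. If $f(x_i)\le\eta/2$, choose $x_{i+1}$ by Step 1. Otherwise put $x_{i+1}=x_i$. In both cases put

$$z_{i+1}=z_i+\mathbb E[\Phi(x_{i+1})-\Phi(x_i)\mid x_0,\dots,x_i].$$

The increments of $x_i$ and $z_i$ have norm at most $\delta$, and $\Phi(x_i)-z_i$ is a martingale.

Let $\nu$ be the number of uses of Step 1. By (4.1), $\mathbb E[f(x_N)+\eta\delta\nu/2]\le0$. Either $\nu=N$ or $f(x_N)>\eta/2\ge\eta T/2$. In both cases

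$$f(x_N)+\eta\delta\nu/2\ge\eta T/2-\kappa|\Phi(x_N)|^2.$$

Therefore

$$\kappa\,\mathbb E|\Phi(x_N)|^2\ge\eta T/2.\tag{4.2}$$

*Step 3: the limit.* Place $(x_i,z_i)$ at time $i/N$ and interpolate linearly. The resulting paths are $2T$-Lipschitz and lie in $\mathbb B_T(0)\times\mathbb B_T(0)$. By (P1), a subsequence of their laws $P_N$ converges to a law $P$.

Let $H(x,z)=\Phi(x)-z$. Identity (2.1) holds under $P_N$ if the times in the increment of $H$ are rounded up to multiples of $1/N$. By uniform continuity of $H$, the rounding error tends to zero uniformly. Hence $P$ satisfies (2.1).

Since $\Phi$ is martingale-free, $H(w_1)=H(w_0)=0$ almost surely under $P$. Thus $|\Phi(x)|=|z|\le T$ at the terminal point $(x,z)=w_1$. Passing to the limit in (4.2) gives $\kappa T^2\ge\eta T/2$, contrary to the choice of $T$. ∎

The rest of the argument adapts the standard penalization with decoupled variables; see [15].

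**Proof of Theorem 3.1.** We may assume that $\bar x=0$ and $\varphi_k(0)=0$ for all $k$. Indeed, subtracting $\varphi_k(\bar x)$ from $\varphi_k$ keeps $\bar x$ feasible and can only shrink the feasible set.

Choose a finite-dimensional subspace $F$ and $\alpha>0$ such that $|x_F^*|\le\alpha$ implies $x^*\in V^*$. Let $D\subset F$ be a closed ball about $0$ so small that $0$ solves (1.1) on $D$, the mapping $\Phi$ is martingale-free on $D$, and all the semicontinuity and continuity assumptions hold on a neighborhood of $D$ in $X$.

*Step 1: penalization.* For $k>m$ and $s\ge0$ put

$$\mu_k(s)=\min_{y,y'\in D}\big\{|y-y'|+(s-|\varphi_k(y)-\varphi_k(y')|)^+\big\}.$$

This function is nondecreasing and $1$-Lipschitz, it vanishes exactly at $0$, and

$$\mu_k(|\varphi_k(y)-\varphi_k(y')|)\le|y-y'|\qquad(y,y'\in D).\tag{4.3}$$

For $N\in\mathbb N$ define

$$\theta_k(u)=N(u^+)^2+\frac uN\quad(1\le k\le m),\qquad\theta_k(u)=N\int_0^{|u|}\mu_k(s)\,ds\quad(k>m),$$

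with $\theta_k(\infty)=\infty$. Each $\theta_k'$ is $2N$-Lipschitz. Let $(y_0,(y_k)_{k\in I})$ minimize, with all variables in $D$, the l.s.c. function

$$\varphi_0(y_0)+\delta_\Omega(y_0)+|y_0|^2+\sum_{k\in J}\theta_k(\varphi_k(y_0))+\sum_{k\in I}\big[\theta_k(\varphi_k(y_k))+N|y_k-y_0|^2\big].$$

Write $y_k=y_0$ for $k\in J$. The minimum is at most $0$, and all the data are bounded below on $D$. Hence, as $N\to\infty$,

$$y_k-y_0\to0,\qquad\varphi_k(y_k)^+\to0\ \ (1\le k\le m),\qquad\varphi_k(y_k)\to0\ \ (k>m),$$

and $\limsup\,[\varphi_0(y_0)+|y_0|^2]\le0$. Every cluster point $y$ of $y_0$ is therefore feasible and satisfies $\varphi_0(y)+|y|^2\le0$, so $y=0$. Lower semicontinuity now gives $\varphi_k(y_k)\to0$ for all $k\ge0$.

Fix $N$ so large that $2|y_0|<\alpha$ and that, for all $k$, the point $y_k$ is interior to $D$ in $F$, $\|y_k\|<\varepsilon$ and $|\varphi_k(y_k)|<\varepsilon$.

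*Step 2: the constraints in $I$.* For $k\in I$ put $u_k=\varphi_k(y_k)$, $\lambda_k=\theta_k'(u_k)$ and $v_k=2N(y_0-y_k)$. Minimality gives

$$\theta_k(\varphi_k(y))\ge\theta_k(u_k)+\langle v_k,y-y_k\rangle-N|y-y_k|^2\qquad(y\in D).\tag{4.4}$$

We claim that

$$v_k\in\widehat\partial(\lambda_k\varphi_k|_F)(y_k).\tag{4.5}$$

If $k\le m$, then $\lambda_k>0$ and $\theta_k$ is an increasing $C^1$ diffeomorphism of $\mathbb R$. Applying its inverse to (4.4) proves (4.5). If $k>m$ and $u_k\ne0$, then $\lambda_k\ne0$, and continuity of $\varphi_k$ allows the same argument with a local inverse. If $k>m$ and $u_k=0$, then $\lambda_k=0$, and (4.3) gives

$$\theta_k(\varphi_k(y))\le N|\varphi_k(y)|\,|y-y_k|=o(|y-y_k|).$$

Then (4.4) forces $v_k=0$, and (4.5) holds again.

*Step 3: the constraints in $J$.* On $F$ put

$$Q(y)=|y|^2+N\sum_{k\in I}|y_k-y|^2,\qquad f=\varphi_0+\delta_\Omega+Q.$$

Since $\theta_k'$ is $2N$-Lipschitz, Lemma 4.1 applies at $y_0$ with $\kappa=N$ and $\lambda_k^0=\theta_k'(\varphi_k(y_0))$. For $0<\eta<1/N$ it gives a point $y_0'$ and multipliers $(\lambda_k)_{k\in J}$, which are positive for $k\le m$. If $J=\emptyset$, take $y_0'=y_0$.

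Put $\mathcal L=\varphi_0+\sum_{k\in J}\lambda_k\varphi_k+\delta_\Omega$ and $v_0=-\nabla Q(y_0')$. Then $y_0'$ is a local minimizer on $F$ of $\mathcal L-\langle v_0,\cdot\rangle+2\eta|\cdot-y_0'|$. As $\eta\to0$,

$$y_0'\to y_0,\qquad\varphi_0(y_0')\to\varphi_0(y_0),\qquad v_0+\sum_{k\in I}v_k\to-2y_0.$$

*Step 4: return to $X$.* Apply Lemma 2.2 to $\mathcal L$ at $y_0'$ and, using (4.5), to $\lambda_k\varphi_k$ at $y_k$ for $k\in I$. We obtain $x_0^*\in\widehat\partial\mathcal L(x_0)$ and $x_k^*\in\widehat\partial(\lambda_k\varphi_k)(x_k)$ whose restrictions to $F$ lie within $4\eta$ of $v_0$ and $v_k$. For small $\eta$ the restriction of their sum has norm less than $\alpha$, which is (3.1).

The points and the values of $\mathcal L$ and $\lambda_k\varphi_k$ can be kept arbitrarily close to those at $y_0'$ and $y_k$. The inequality multipliers are positive, and $\Phi$ and the equality constraints are continuous. So the required bounds on $x_k$ and $\varphi_k(x_k)$ follow. Finally, $x_0\in\Omega$ because $\mathcal L(x_0)<\infty$. ∎

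## 5. Proofs of Theorems 3.3 and 3.4

**Proof of Theorem 3.3.** Write $w=(x,z)$ and $H(w)=\Phi(x)-z$. If $\Phi$ is martingale-free, so is $H$, and (b) follows from Theorem 3.1.

Suppose that (a) fails. We construct the cost by dynamic programming. Take a Lipschitz process in a compact set $K$ for which $H(w_t)$ is a nonconstant martingale. Let $\mathcal M$ be the weakly compact set of laws on $1$-Lipschitz paths $[0,\infty)\to K$ that satisfy (2.1), and let $\mathcal M(w)$ consist of those starting at $w$. Slowing down the given process and freezing it at its final time, we obtain $P_0\in\mathcal M$ and $T_0,\kappa>0$ with

$$T_0-\kappa\,\mathbb E_{P_0}|H(w_{T_0})-H(w_0)|^2<0.\tag{5.1}$$

Define $g=\infty$ outside $K$ and

$$g(w)=\inf\big\{T-\kappa\,\mathbb E_P|H(w_T)-H(w)|^2:\ T\ge0,\ P\in\mathcal M(w)\big\}\qquad(w\in K).$$

Constant paths show that $g\le0$ on $K$. As $H$ is bounded on $K$, the horizon $T$ may be restricted to a fixed bounded interval. By compactness the infimum is attained and $g$ is l.s.c. Applying (P2) at time $0$ to (5.1) gives $\min g<0$.

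Let $\bar w$ minimize $g$. Translating $K$ in the $z$ variable only translates $g$, so we may assume that $H(\bar w)=0$. Put

$$f=g-\kappa|H|^2,\qquad\varphi_0=f-\sum_{k=1}^lH_k.$$

If $H(w)\le0$ and $|H(w)|\le1/\kappa$, then $\varphi_0(w)\ge g(w)\ge\varphi_0(\bar w)$. Thus $\bar w$ is a local minimizer, also when some of the inequalities are replaced by equalities.

Let $(w,\varphi_0(w))$ be so close to $(\bar w,\varphi_0(\bar w))$ that $g(w)<0$. An optimal pair $(T,P)$ for $g(w)$ then has $T>0$. For $0<s<T$, (P2) and the orthogonality of martingale increments give

$$g(w)\ge s-\kappa\,\mathbb E_P|H(w_s)-H(w)|^2+\mathbb E_Pg(w_s).$$

This says that $\mathbb E_Pf(w_s)\le f(w)-s$. Since $\mathbb E_PH(w_s)=H(w)$, the same inequality holds for $\mathcal L=\varphi_0+\langle\lambda,H\rangle$, whatever $\lambda\in\mathbb R^l$ is.

So for every small $s$ there is $w'\in\mathbb B_s(w)$ with $\mathcal L(w')\le\mathcal L(w)-s$. Every element of $\widehat\partial\mathcal L(w)$ therefore has norm at least $1$, and (b) fails. ∎

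The exponent $4$ in (3.2) arises because the changes of direction of a rectifiable curve are square-summable over dyadic scales. This principle is familiar from Jones's traveling salesman theorem [16]; we need only an elementary form of it.

**Proof of Theorem 3.4(i).** Suppose that $w_t=(x_t,z_t)$ is an $L$-Lipschitz process as in Definition 2.3 and that $Y_t=h(x_t)-z_t$ is a nonconstant martingale. Freeze the process after time $1$, pass to the usual augmentation of the filtration, and apply (P3). Then $\mathbb P(\zeta>0)>0$. The process $W_s=w_{\tau_s}$ is $(\mathcal G_s)$-adapted and right-continuous, and its total variation is at most $L$.

*Step 1: localization to one piece.* Let $C$ be the closure of the union over $s\ge0$ of the supports of the measures $\mathbb P(x_{\tau_s}\in\cdot\,,\ s<\zeta)$. It is a nonempty compact subset of $D$. Since $h$ is continuous, its modulus on $E_i\cap C$ persists on the closure of that set. By Baire's theorem there is an open set $U$ meeting $C$ such that $h$ has on $C\cap U$ a modulus $\omega$ satisfying (3.2).

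Put $A_s=\{s<\zeta,\ x_{\tau_s}\in C\cap U\}$. Up to a null set this event equals $\{s<\zeta,\ x_{\tau_s}\in U\}$, and $\mathbb P(A_{s_0})>0$ for some $s_0$. From now on we condition on $A_{s_0}\in\mathcal G_{s_0}$; the increments of $B$ after $s_0$ remain Brownian. By right-continuity there is $\sigma>0$ with

$$\mathbb P(A_s)\ge7/8\qquad(s_0\le s\le s_0+\sigma).$$

Extend $h|_{C\cap U}$ to a function $\tilde h$ on $\mathbb R^n$ with modulus $\omega$. Then $\tilde H(x,z)=\tilde h(x)-z$ has modulus $\bar\omega(\rho)=\omega(\rho)+\rho$, and $\tilde H(W_s)=Y_0+B_s$ on $A_s$.

*Step 2: a gain at every scale.* Let $t_j=\sigma2^{-j}$, and define $\rho_j$ by $\bar\omega(\rho_j)=\sqrt{t_j}/2$. Put $\psi(v)=\sqrt{1+|v|^2}$. Divide $[s_0,s_0+\sigma]$ into $2^j$ equal intervals. Let $S_j$ be the average over these intervals of $\mathbb E\psi(V)$, where $V$ is the increment of $W$ divided by $t_j$. Then $S_j\le1+L/\sigma$.

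For $j\ge1$, choose one of the intervals of generation $j-1$ uniformly and independently of everything else. Call it $[s-t_j,s+t_j]$ and put

$$V^-=(W_s-W_{s-t_j})/t_j,\qquad V^+=(W_{s+t_j}-W_s)/t_j.$$

Then

$$S_j-S_{j-1}=\mathbb E\Big[\frac{\psi(V^-)+\psi(V^+)}2-\psi\Big(\frac{V^-+V^+}2\Big)\Big].\tag{5.2}$$

We have $\mathbb E(|V^-|+|V^+|)\le2L/\sigma$. Hence both velocities have norm at most $R=16L/\sigma$ with probability at least $7/8$.

On the event $A_{s+t_j}\cap\{|V^+-V^-|\le\rho_j/t_j\}$ we have

$$\big|Y_0+B_{s+t_j}-\tilde H(W_s+t_jV^-)\big|\le\sqrt{t_j}/2.$$

For each fixed $s$, this confines $B_{s+t_j}-B_s$ to a $\mathcal G_s$-measurable interval of length $\sqrt{t_j}$. So the event has probability at most $1/\sqrt{2\pi}<1/2$.

Consequently, with probability at least $1/4$, both $|V^\pm|\le R$ and $|V^+-V^-|>\rho_j/t_j$. The function $\psi$ is convex, and strongly convex on $\mathbb B_R(0)$. Hence (5.2) gives $S_j-S_{j-1}\ge c(\rho_j/t_j)^2$ with $c>0$ independent of $j$. Since $S_j$ is bounded,

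$$\int_0^{\rho_1}\frac{\rho\,d\rho}{\bar\omega(\rho)^4}\le\sum_{j\ge1}\frac{\rho_j^2}{2\,\bar\omega(\rho_{j+1})^4}=32\sum_{j\ge1}\frac{\rho_j^2}{t_j^2}<\infty.$$

By concavity, $\bar\omega\le(1+1/\omega(1))\,\omega$ on $[0,1]$. This contradicts (3.2). ∎

**Proof of Theorem 3.4(ii).** For $i\in\mathbb N$, consider laws on $i$-Lipschitz paths $[0,1]\to D\times\mathbb B_i(0)$. Let $\mathcal E_i$ consist of those $\Phi$ for which some such law satisfies (2.1) with $H(x,z)=\Phi(x)-z$ and has $\mathbb E|H(w_1)-H(w_0)|^2\ge1/i$. The union of the sets $\mathcal E_i$ is the complement of the martingale-free class. By (P1) each $\mathcal E_i$ is closed under uniform convergence. It contains no Lipschitz mapping, so it is nowhere dense. ∎

For the last part we record a martingale, without anticipation, in the small bends of a Lipschitz curve. The branching pattern is in the spirit of Laakso's graphs [17], and the shifted grids are the "one-third trick" of harmonic analysis.

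**Proof of Theorem 3.4(iii).** Put $b=1024=32^2$.

*Step 1: a martingale with a deterministic modulus.* Let $B$ be a Brownian motion stopped at time $1$, with its usual filtration. Let $A_s$ be $s$ plus the $\chi$-variation of $B$ on $[0,s]$. This process is adapted and strictly increasing. By (P4) it is finite after a null set is discarded.

Choose $c$ with $\mathbb P(A_1\le c)>0$. The times $\tau_t=\inf\{s:A_s>ct\}$ are bounded stopping times, so $Y_t=B_{\tau_t}$, $0\le t\le1$, is a martingale with $Y_0=0$. It is nonconstant because $Y_1=B_1$ on $\{A_1\le c\}$.

For $\tau_{t'}<s'<s<\tau_t$, superadditivity of the variation gives $\chi(|B_s-B_{s'}|)\le A_s-A_{s'}\le c(t-t')$. Hence $\chi(|Y_t-Y_{t'}|)\le c|t-t'|$. So there is a constant $C_0$ such that every path $y$ of $Y$, extended by $0$ to negative times, satisfies

$$|y(t)-y(t')|\le\ell_j:=C_0\,32^{-j}\sqrt{\log(j+2)}\quad\text{if }|t-t'|\le b^{-j},\ j\ge0.\tag{5.3}$$

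*Step 2: the encoding.* Fix $\gamma\in(1/2,2\beta)$ and put $k_j=j^{-\gamma}$. For each $v\in\mathbb R^3$ fix unit vectors $e(v,0),\dots,e(v,127)$ that are orthogonal to $v$ and form a regular polygon centered at $0$. Their mutual distances are at least $1/32$.

Fix $p\in\{0,1,2\}$. Let $G_j=p/3+b^{-j}\mathbb Z$ and $d_j=\operatorname{dist}(\cdot,G_j)$. The grids increase with $j$, so $d_{j+1}\le d_j$. The *cells* of level $j$ are the intervals $[a,a+b^{-j})$ with $a\in G_j$. A cell of level $j\ge1$ is *active* if $d_{j-1}\ge b^{1-j}/8$ on it.

Given a path $y$, define curves in $\mathbb R^3$ on $[0,1]$ by

$$\Gamma_0=0,\qquad\Gamma_j=\Gamma_{j-1}+k_jd_je_j,$$

where $e_j$ is constant on each cell of level $j$ and is chosen as follows. Since $b$ is even, $\Gamma_{j-1}$ is affine on such a cell $[a,a+b^{-j})$, with slope $v=\sum_{i<j}k_id_i'e_i$. Put $e_j=0$ if the cell is inactive, and otherwise

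$$e_j=e\big(v,\ \lfloor y(a)/\ell_j\rfloor\bmod128\big).$$

Each $\Gamma_j$ is continuous, because $d_j$ vanishes at the endpoints of the cells. Orthogonality gives $|\Gamma_j'|^2\le\sum_ik_i^2<\infty$. Thus $\Gamma_j$ converges uniformly to a Lipschitz curve $\Gamma^p$. Define

$$x^y(t)=\big(t,\Gamma^0(t),\Gamma^1(t),\Gamma^2(t)\big)\in\mathbb R^{10}.$$

These curves are uniformly bounded and have a common Lipschitz constant $L$. Moreover, $x^y(t)$ is a Borel function of the values of $y$ at countably many times not exceeding $t$. So $x^Y$ is a Lipschitz process.

*Step 3: separation at equal times.* Let $y,\tilde y$ be two paths and suppose that $\Delta=|y(t)-\tilde y(t)|>0$. By (5.3), $\Delta\le2\ell_0$. Take the least $j\ge1$ with $3\ell_j\le\Delta$. Then

$$3\ell_j\le\Delta<3\ell_{j-1}\le96\ell_j.$$

Since $b\equiv1\pmod3$, the three grids of level $i$ are at mutual distance $b^{-i}/3$. At each level, at most one of them is closer to $t$ than $b^{-i}/6$. We can therefore choose $p$ with

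$$d_{j-1}(t)\ge b^{1-j}/6,\qquad d_j(t)\ge b^{-j}/6.$$

The cell $[a,a+b^{-j})$ containing $t$ is then active. By (5.3), $\ell_j\le|y(a)-\tilde y(a)|\le98\ell_j$, so the two residues modulo $128$ differ.

If the vectors $e_i(t)$ and $\tilde e_i(t)$ agree at all levels below a given one, the slopes $v$ used at that level agree. Hence there is a first level $i\le j$ with $e_i(t)\ne\tilde e_i(t)$, and at that level $|e_i(t)-\tilde e_i(t)|\ge1/32$.

Let $q>i$ be the next level whose cell at $t$ is active, if there is one. Then $b^{1-q}/8\le d_{q-1}(t)\le d_i(t)$. So the levels beyond $i$ contribute to each of the two curves at most

$$k_i\sum_{q'\ge q}\frac{b^{-q'}}2\le k_ib^{-q}\le\frac{k_id_i(t)}{128}.$$

It follows that

$$|x^y(t)-x^{\tilde y}(t)|\ge\frac{k_id_i(t)}{64}\ge\frac{k_jb^{-j}}{384}.$$

Now $\omega_\beta(k_jb^{-j}/384)\ge c_1\,32^{-j}j^{\beta-\gamma/2}\ge c_2\ell_j$ with constants $c_1,c_2>0$, because $\beta>\gamma/2$. Therefore

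$$|y(t)-\tilde y(t)|\le C_1\,\omega_\beta\big(|x^y(t)-x^{\tilde y}(t)|\big).\tag{5.4}$$

*Step 4: the function.* Let $\rho=|x^y(t)-x^{\tilde y}(t')|$. The first coordinate gives $|t-t'|\le\rho$, so $|x^y(t)-x^{\tilde y}(t)|\le(1+L)\rho$. By (5.3), $|\tilde y(t)-\tilde y(t')|\le C_2\,\omega_\beta(\rho)$. Together with (5.4) and concavity, this yields

$$|y(t)-\tilde y(t')|\le C\omega_\beta(\rho).$$

Thus $h(x^y(t)):=y(t)$ is well defined and has modulus $C\omega_\beta$. Extend it to $\mathbb R^{10}$ by McShane's formula. Then $h(x^Y(t))=Y_t$ is a nonconstant martingale, so $h$ is not martingale-free. ∎
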